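# On Optimal Variance Estimation for Second-Order Statistics of Inhomogeneous Spatial Point Processes at Lags That Grow With the Window

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the variance of a second-order statistic can be estimated from one realization on an $n\times n$ window, when its lag $t$ may be anywhere between $1$ and $n/4$. The process is assumed second-order intensity reweighted stationary, with a known intensity bounded away from zero and infinity. Its cumulant densities are assumed integrable up to order eight, with a moment of order $\alpha\ge1$ up to order four. For the empirical $K$-function, the minimax normalized mean squared error is of order $n^{-2\alpha/(\alpha+1)}$ at every such lag. The subsampling estimator of Guan (2009) has worst-case error of order at least $t/n$, for every subblock size. For the compensated (Landy–Szalay) statistic the minimax error is not monotone in $t$, and we find its order in each of three regimes. An estimator built from pairs of subblocks attains all of these minimax rates. We also bound the effect of estimating a parametric intensity.

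**Keywords:** $K$-function; Minimax lower bound; Subsampling; Variance estimation

## 1. INTRODUCTION

Consider a simple point process $N$ on $\mathbb R^2$, one realization of which is recorded in $W=[0,n]^2$. Write $\lambda$ for its intensity, $\lambda_k$ for its $k$th-order intensity, and
$$g_k(u_1,\dots,u_k)=\frac{\lambda_k(u_1,\dots,u_k)}{\lambda(u_1)\cdots\lambda(u_k)}.$$
The process is second-order intensity reweighted stationary if $g_2(u,v)=g(u-v)$ (Baddeley, Møller, and Waagepetersen 2000). Its $K$-function $K(t)=\int_{\|h\|\le t}g(h)\,dh$ is then estimated by $S/|W|$, where
$$S=\sum_{u,v\in N\cap W}^{\ne}\frac{f(u-v)}{\lambda(u)\lambda(v)}\tag{1}$$
and $f$ is $f_t(h)=I(0<\|h\|\le t)$.

Guan (2009) estimated $\operatorname{var}(S)/|W|$ by combining moment estimators with subsampling over a block $B$. He bounded the mean squared error of the subsampled component by $O(1/|B|+|B|/|W|)$, which is $O(1/n)$ for the best block. His condition (9) keeps $\int|f|$ bounded, so the lag cannot grow with the window. In applications, however, $t$ is often a sizable fraction of $n$. Guan's own simulation uses a lag of $0.1$ with blocks of side $0.25$, and he notes that the block approximation is doubtful there.

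We ask how far the restriction on the lag can be removed, and at what cost. Assume that the intensity is known, that conditions (2)–(4) below hold with decay exponent $\alpha\ge1$, and that $1\le t\le n/4$. Errors are normalized by the natural size of the variance. We prove three things.

1. For the empirical $K$-function there is no cost in rate. The minimax mean squared error is of order $n^{-2\alpha/(\alpha+1)}$ throughout the range.
2. Guan's estimator has worst-case error of order at least $t/n$, however the block size is chosen. When $\alpha=1$, which corresponds to his bias assumption, it loses at least a factor $t$.
3. For the compensated statistic of Landy and Szalay (1993), the problem first becomes easier as $t$ grows and then harder again. When $\alpha=1$ the minimax error is of order $1/(nt^2)$ up to $t=n^{1/4}$, then $t^2/n^2$ up to $t=n^{1/2}$, and $1/n$ thereafter.

Earlier work at fixed lags includes the bootstrap of Loh and Stein (2004), the subsampling theory of Biscio and Waagepetersen (2019), and the limit theorem with estimated intensity of Svane, Biscio, and Waagepetersen (2023). Stein (1995) let the lag grow in order to compare estimators of $K$. The closest result on variances is by Heinrich (2018). For stationary processes and $t$ of order $n^c$, $0<c<1$, he reduced the limiting variance of the empirical $K$-function to that of the number of points, which can be estimated consistently. That reduction does not cover fixed lags, lags proportional to $n$, or statistics without a linear part. In cosmology, Friedrich et al. (2016) and Mohammad and Percival (2022) studied the bias caused by pairs that straddle subregions, and assessed corrections by simulation.

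The closest lower bound is that of Mastrilli (2025) for the structure factor. It has the same exponent as item 1, and our first example is a variant of his Cox construction. The first regime in item 3 rests on a different example, which agrees with a Poisson process up to third order.

Section 2 sets up the problem. Section 3 gives the estimator and Section 4 the matching lower bounds. Section 5 treats subsampling and estimated intensities, and Section 6 discusses limitations. Proofs are in the supplemental material that follows.

## 2. THEORETICAL BACKGROUND

### 2.1 Weak Dependence

Define the normalized cumulant densities $\gamma_k$ by $\gamma_1=1$ and $g_k=\sum_\pi\prod_{G\in\pi}\gamma_{|G|}(u_G)$, where $\pi$ runs over the partitions of $\{1,\dots,k\}$. Fix $0<c_1\le c_2$, $L>0$ and $\alpha\ge1$. For a given $\lambda$, let $\mathcal P$ be the class of processes with intensity $\lambda$ such that
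$$c_1\le\lambda\le c_2,\qquad \gamma_2(u,v)=\gamma(u-v),\tag{2}$$
$$\sup_{u_1}\int|\gamma_k|\,du_2\cdots du_k\le L,\qquad 2\le k\le8,\tag{3}$$
$$\sup_{u_1}\int\operatorname{diam}\{u_1,\dots,u_k\}^\alpha|\gamma_k|\,du_2\cdots du_k\le L,\qquad 2\le k\le4.\tag{4}$$

Condition (3) is the integrability that Guan (2009) uses to justify his moment assumption. In his setting, (4) with $\alpha=1$ gives the bias of order $|B|^{-1/2}$ assumed in his (16). Unlike him, we do not require $g_3$ or $g_4$ to be translation invariant. Inhomogeneous Neyman–Scott processes with Poisson cluster sizes and Gaussian dispersal satisfy (3) and (4) for every $\alpha$ and some $L$.

Unless stated otherwise, the constants implied by $\lesssim$ and $\asymp$ depend only on $c_1,c_2,L,\alpha$.

### 2.2 The Target Variance

On $W$, define $M=\sum_{u\in N\cap W}\delta_u/\lambda(u)$ and $Z(du)=M(du)-du$. Throughout, $1\le t\le n/4$ and $f$ is even with $|f|\le2f_t$. This allows the translation edge correction. For $a\in L^2(W)$, with norm $\|a\|_W$, put
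$$Z(a)=\int a\,dZ,\qquad Q(f)=\iint f(u-v)Z(du)Z(dv),\qquad V=\operatorname{var}\{Z(a)+Q(f)\}.$$
Let $F_B(u)=\int_Bf(u-v)\,dv$. Two choices of $a$ are central.

- If $a=2F_W$, then $Z(a)+Q(f)$ differs from $S$ by a constant, so $V=\operatorname{var}(S)$.
- If $a=0$, we obtain the compensated statistic $Q(f)$. Up to scale, it is the Landy–Szalay statistic with known intensity and an infinite random catalog.

A third choice accounts for an estimated intensity (Section 5.2).

We measure errors relative to
$$D=n^2t^2+\|a\|_W^2.$$
On $\mathcal P$ we have $V\lesssim D$. If $f\ge f_t$, then $V\asymp D$ for every Cox process in $\mathcal P$ that has a random intensity function and $g\ge1$ (Section S.1). For these processes, normalizing by $D$ amounts to using relative error.

## 3. VARIANCE ESTIMATION WHEN $t$ MAY BE LARGE

### 3.1 The Proposed Method

Subsampling needs blocks much larger than $t$, because a block must contain both points of a pair. We instead give each point of the pair its own block.

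Divide $W$ into square cells of side $l$, where $1\le l\le n/4$ and $n/l$ is an integer. For each unordered pair $p=\{A,A'\}$ of cells at distance at most $t$, with $A=A'$ allowed, let
$$X_p=\iint_{(A\times A')\cup(A'\times A)}f(u-v)Z(du)Z(dv).$$
Thus $Q(f)=\sum_pX_p$. Let $\bar X_p$ be the average of $X_{p'}$ over all translates $p'$ of $p$ in the grid. By (2), $E\bar X_p=EX_p$.

Two cells *touch* if their closures meet. Write $p\sim q$ if the cells of $p$ can be matched with those of $q$ so that matched cells touch. With $Z_A=Z(aI_A)$, define
$$\hat V_Q=\sum_{p\sim q}(X_p-\bar X_p)(X_q-\bar X_q),\qquad \hat V_C=\sum_A\sum_{p\sim\{A,A\}}Z_A(X_p-\bar X_p),$$
where the first sum is over ordered $(p,q)$. These estimate $\operatorname{var}Q(f)$ and $\operatorname{cov}\{Z(a),Q(f)\}$. To estimate $\operatorname{var}Z(a)$, extend $a$ by zero and use
$$\hat V_L=\int_W\frac{a^2}{\lambda}+Q(b),\qquad b(h)=I(0<\|h\|\le l)\frac{\int a(u)a(u+h)\,du}{|W\cap(W-h)|}.$$

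When $l\ge4t$, part of the covariance omitted by $\hat V_Q$ can be recovered from $\gamma$ alone. Let $J(x_1,x_2,x_3,x_4)$ indicate that all four points lie in $W$ and that the cell pairs containing $(x_1,x_2)$ and $(x_3,x_4)$ are not related by $\sim$. Put
$$w(h,h')=2\iint f(u-v)f(u+h-v-h')J(u,v,u+h,v+h')\,du\,dv,$$
and let $w_0=w\,I(\|h\|,\|h'\|\le n/16)$. With $W_1=[n/8,3n/8]^2$ and $W_2=[5n/8,7n/8]^2$, define
$$\hat R=\frac1{|W_1||W_2|}\int I_{W_1}(x_1)I_{W_2}(x_3)\,w_0(x_2-x_1,x_4-x_3)\prod_{i=1}^4Z(dx_i).$$
The proposed estimator is
$$\hat V=\hat V_Q+2\hat V_C+\hat V_L+I(l\ge4t)\hat R.\tag{5}$$

Centering by translates follows Guan's use of shifted blocks as replicates. The term $\hat V_L$ is a weighted kernel estimator of the type studied by Heinrich and Prokešová (2010). Localizing each argument of a pair separately is also implicit in the dependent wild bootstrap for degenerate $U$-statistics of Leucht and Neumann (2013).

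### 3.2 Theoretical Justification

**Theorem 1.** *If (2)–(4) hold, then for all $t,f,a,l$ as above,*
$$\{E(\hat V-V)^2\}^{1/2}\lesssim \frac{Dl}{n}+\frac{n^2+\|a\|_W^2+n^2t^2I(l<4t)}{l^{\alpha}}.\tag{6}$$
*In particular, $l\asymp n^{1/(\alpha+1)}$ gives $E(\hat V-V)^2/D^2\lesssim n^{-2\alpha/(\alpha+1)}$.*

This choice of $l$ does not involve $t$, $f$ or $a$, and the cells may be far smaller than the lag. The normalized variance is not required to converge.

## 4. LOWER BOUNDS

### 4.1 The Proposed Construction

Fix an even, strictly positive Schwartz function $\psi$ with integral one and Fourier transform supported in the unit disk. One is obtained by squaring a real even band-limited Schwartz function, convolving with a Gaussian, and normalizing. Poisson summation gives
$$\sum_{i\in\mathbb Z^2}\prod_{k=1}^m\psi(y_k-i)=\int\prod_{k=1}^m\psi(y_k-y)\,dy,\qquad m\le4.\tag{7}$$
Let $\zeta_j$, $j\in\mathbb Z^2$, be independent with the five-point Gauss–Hermite law. Then $|\zeta_j|\le3$, and the first eight moments are standard normal. Set
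$$\theta(u)=\eta\sum_j\zeta_j\psi(u/r-j).$$
By (7), $|\theta|\le3\eta$ and $\operatorname{cov}\{\theta(u),\theta(v)\}=\eta^2(\psi*\psi)\{(u-v)/r\}$. The cumulants of $\theta$ of orders three to eight vanish. Below, $\varepsilon>0$ is a small constant.

*Example 1 (fluctuating intensity).* For $1\le r\le n$ and $\eta^2=\varepsilon/(rn)$, take the Cox process directed by $\lambda(1+\theta)$.

*Example 2 (fluctuating clustering).* For $t\le n^{1/(\alpha+3)}$, put
$$r=(n/t^2)^{1/(\alpha+1)}\ge t,\qquad \eta^2=\varepsilon t^2/(rn),\qquad \rho=\max(c_2,1),\qquad\nu=\rho t^2.$$
Given $\theta$, draw independent counts $N_i$, $i\in\mathbb Z^2$, whose first eight factorial cumulants are $\nu,\ \nu\theta(ti),\ 0,\dots,0$. Lemma 3 supplies these laws. Scatter $N_i$ points independently with density $t^{-2}\psi(u/t-i)$, and keep a point at $u$ with probability $\lambda(u)/\rho$.

Example 2 is slightly clustered in some regions and slightly regular in others. The two effects cancel, so that $g_2=g_3=1$ exactly, and among $\gamma_2,\dots,\gamma_8$ only $\gamma_4$ is nonzero. Matching Poisson moments through the law of cell counts goes back to Baddeley and Silverman (1984). Here (7) makes the cumulants translation invariant without a random shift of the grid.

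### 4.2 Theoretical Justification

Let $\mathcal R=\inf_{\tilde V}\sup_{\mathcal P}E(\tilde V-V)^2/D^2$. The infimum is over all estimators based on $N\cap W$, which may use $\lambda$, $\alpha$ and $L$.

**Theorem 2.** *Let $f_t\le f\le2f_t$. For $n\ge n_0(c_1,c_2,L,\alpha)$, the following hold uniformly over $1\le t\le n/4$.*

*(a) For the statistic $S$, that is, $a=2F_W$, we have $\mathcal R\asymp n^{-2\alpha/(\alpha+1)}$.*

*(b) For the compensated statistic, that is, $a=0$,*
$$\mathcal R\asymp\begin{cases}(n^\alpha t^2)^{-2/(\alpha+1)},&1\le t\le n^{1/(\alpha+3)},\\ t^2/n^2,&n^{1/(\alpha+3)}\le t\le n^{1/(\alpha+1)},\\ n^{-2\alpha/(\alpha+1)},&n^{1/(\alpha+1)}\le t\le n/4.\end{cases}$$

*Estimator (5) attains each rate for a suitable $l$.*

The processes used for the lower bounds have $V\asymp D$. The same rates therefore hold for the loss $(\tilde V/V-1)^2$ on the subclass where $V\ge cD$, for any sufficiently small fixed $c>0$.

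The regimes in (b) have different causes. In the first, the obstacle is fourth-order dependence at distances beyond $t$, and the bound persists even if $g_2$ and $g_3$ are known. This dependence accounts for a shrinking share of $V$ as $t$ grows. In the second, the obstacle is undetectable pair correlation at scale $t$. In the third, (4) caps the strength of that correlation.

## 5. APPLICATIONS

### 5.1 The Limits of Subsampling

Take $f=f_t$ and suppose that $g_2,g_3,g_4$ are translation invariant. Guan (2009) writes $\operatorname{var}(S)/|W|$ as $V(W)=2V_1(W)+4V_2(W)+V_3(W)$. With $f_{ij}=f(x_i-x_j)$, the terms are
$$V_1(B)=\frac1{|B|}\int_{B^2}\frac{f_{12}^2\,g_2}{\lambda(x_1)\lambda(x_2)},\qquad V_2(B)=\frac1{|B|}\int_{B^3}\frac{f_{12}f_{13}\,g_3}{\lambda(x_1)},$$
$$V_3(B)=\frac1{|B|}\int_{B^4}f_{12}f_{34}\{g_4-g(x_1-x_2)g(x_3-x_4)\}.$$
For $B=[0,l]^2$, his estimator is
$$\hat V_G=2\hat V_1(W)+4\hat V_2(W)+\hat V_4(B)-|B|\hat\mu(B)^2.$$
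Here $\hat V_1$ and $\hat V_2$ are the unbiased sums over distinct pairs and triples. The terms $\hat V_4(B)$ and $\hat\mu(B)$ are averages, over all translates of $B$ in $W$, of $|B|^{-1}\sum^{\ne}f_{12}f_{34}/\prod_{i\le4}\lambda(x_i)$ and $|B|^{-1}\sum^{\ne}f_{12}/\{\lambda(x_1)\lambda(x_2)\}$.

**Theorem 3.** *Let $P_0$ be the Poisson process with intensity $\lambda$. Let $P_1\in\mathcal P$ have nonnegative, translation invariant $\gamma_2,\gamma_3,\gamma_4$, with $\int_{\|h\|\le1/4}\gamma>0$. There is $c>0$, depending on $P_1$, such that for all $1\le t\le n/4$ and all nonrandom $0<l<n$,*
$$\max_{j=0,1}E_j\{\hat V_G/V(W)-1\}^2\ge c\,t/n.$$

The process $P_1$ can be the Neyman–Scott model of Guan's simulation. When $t$ is proportional to $n$, no sequence of block sizes gives relative mean square consistency for both that model and the Poisson process. Estimator (5) does so by Theorem 1.

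### 5.2 A Parametric Intensity

Suppose that $\lambda=\lambda(\cdot;\beta_0)$, with gradient $\lambda^{(1)}$ in $\beta$, and define
$$U_2=\frac1{|W|}\int_W\frac{\lambda^{(1)}\lambda^{(1)T}}{\lambda},\qquad U_3=\frac1{|W|}\sum_{u,v\in N\cap W}^{\ne}\frac{f(u-v)\lambda^{(1)}(u)}{\lambda(u)^2\lambda(v)}.$$
Guan's expansion of (1) at the Poisson likelihood estimator, with $U_3$ replaced by its mean, is a constant plus $Z(a)+Q(f)$, where
$$a=2F_W-2(EU_3)^TU_2^{-1}\lambda^{(1)}.\tag{8}$$
As in his paper, the target is the variance of this linearization. Let $\hat a$ be (8) with $U_3$ in place of $EU_3$ and all terms evaluated at $\hat\beta$. Let $\hat V^*$ be (5) computed from $\hat a$ and $\lambda(\cdot;\hat\beta)$.

**Theorem 4.** *Assume (2)–(4) and $\hat\beta-\beta_0=O_p(1/n)$. Suppose that $\lambda(u;\beta)$, its reciprocal and its first three derivatives in $\beta$ are bounded uniformly in $u$ and in $\beta$ near $\beta_0$. Suppose also that the eigenvalues of $U_2$ are bounded away from zero. If $l\asymp n^{1/(\alpha+1)}$, then along any sequence $1\le t\le n/4$,*
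$$(\hat V^*-V)/D=O_p\big(n^{-\alpha/(\alpha+1)}+t^2/\sqrt D\big).$$

Since $\sqrt D\ge nt$, the normalized error tends to zero whenever $t=o(n)$. If $\|a\|_W\gtrsim nt^2$, so that estimating $\beta$ does not cancel the linear part of $S$, the extra term is $O(1/n)$ at every lag.

## 6. DISCUSSION

Under (2)–(4), the need for a small lag belongs to subsampling and not to the estimation problem. With a known intensity, Theorem 2 gives the limit of any further improvement, up to constants.

Several questions remain. The optimal cell size depends on $\alpha$, and we have not studied data-driven choices or finite-sample behavior. The estimate (5) can be negative, although truncating it at zero only reduces its error. Theorem 4 has no matching lower bound, and faster rates may hold for particular covariates. Finally, Theorem 3 concerns the estimator of Guan's Section 4 and not the toroidal modification used in his simulation.

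## SUPPLEMENTAL MATERIAL

### S.1 Preliminaries

Write $\|X\|_q=(E|X|^q)^{1/q}$ and $Z^2(\varphi)=\iint\varphi\,dZ\,dZ$. We often use that a disk of radius $r\le n$ centered in $W$ meets $W$ in area $\asymp r^2$.

For $k\ge2$, let $\kappa_k$ be the $k$th cumulant measure of $Z$. It is a sum over partitions $\pi$ of $\{1,\dots,k\}$. The term for $\pi$ sets all coordinates in each $G\in\pi$ equal to one point $y_G$, and has density $\gamma_{|\pi|}(y)\prod_G\lambda(y_G)^{1-|G|}$. In particular, $\kappa_2$ is $\gamma(u-v)\,du\,dv$ plus the diagonal measure $du/\lambda(u)$. Conditions (2)–(4) give two facts.

**(F1)** For $k\le8$, each one-point marginal of $|\kappa_k|$ has density $\lesssim1$.

**(F2)** For $k\le4$, after restriction to configurations of diameter at least $r$, each such marginal has density $\lesssim r^{-\alpha}$.

We use the moment–cumulant formulas of Leonov and Shiryaev (1959). The mean of a product of integrals against $Z$ is a sum over partitions of the variables into groups of size at least two. Each group is integrated against its cumulant measure. Centering a quadratic factor removes the partitions in which its two variables form a group. A joint cumulant retains only the partitions that connect all of its arguments. For example,
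$$V=\int a(x_1)a(x_2)\,d\kappa_2+2\int a(x_1)f_{23}\,d\kappa_3+\int f_{12}f_{34}\,d\kappa_4+2\int f_{12}f_{34}\,\kappa_2(dx_1,dx_3)\kappa_2(dx_2,dx_4).\tag{9}$$

A *link* is a constraint of the form $x_i-x_j\in H$.

**Lemma 1.** *Partition at most eight variables into $m$ groups of size at least two. Suppose that links with sets $H_1,\dots,H_{m-1}$ form a spanning tree on the groups. Then, for $\phi\ge0$ and any variable $x_i$,*
$$\int\phi(x_i)I(\text{all links hold})\prod_G|\kappa_{|G|}|(dx_G)\lesssim\prod_j|H_j|\int_W\phi.$$

*Proof.* Integrate out a leaf group that does not contain $x_i$. One of its variables is confined to a translate of some $\pm H_j$, so (F1) gives a factor $\lesssim|H_j|$. Repeat, and apply (F1) to the last group. ∎

**Lemma 2.** *Let $|\varphi(u,v)|\lesssim I(u\in C,\ v-u\in H)$, where $|C|\lesssim r_1^2$, $|H|\lesssim r_2^2$ and $1\le r_2\le r_1\le n$. Then $|EZ^2(\varphi)|\lesssim r_1^2$ and $\|Z^2(\varphi)-EZ^2(\varphi)\|_4\lesssim r_1r_2$.*

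*Proof.* For $k\le4$, the $k$th cumulant involves connected partitions with at most $k$ groups. By Lemma 1 its modulus is $\lesssim r_1^2r_2^{2(k-1)}$. The fourth central moment is therefore $\lesssim r_1^4r_2^4+r_1^2r_2^6\lesssim r_1^4r_2^4$. ∎

Together with $\operatorname{var}Z(a)\lesssim\|a\|_W^2$, this gives $V\lesssim D$.

For a Cox process directed by $\Lambda$, the Poisson variance formula gives
$$V\ge E\int_W\frac{\Lambda(u)}{\lambda(u)^2}\Big\{a(u)+2\int_Wf(u-v)\Big(\frac{\Lambda(v)}{\lambda(v)}-1\Big)dv\Big\}^2du+2\int_{W^2}\frac{f_{12}^2\,g_2}{\lambda(x_1)\lambda(x_2)}.$$
Jensen's inequality with weight $\Lambda(u)/\lambda(u)$ bounds the first term below by $\|a\|_W^2/(2c_2)-O(n^2)$. The second is $\gtrsim n^2t^2$ if $f\ge f_t$ and $g\ge1$. Both terms are nonnegative, so $V\gtrsim D$ in this case.

### S.2 Proof of Theorem 1

Put $s=\min(t,l)$, $X_p^0=X_p-EX_p$ and $e_p=\bar X_p-EX_p$. There are $\lesssim(nt/(ls))^2$ pairs $p$, and each is related by $\sim$ to a bounded number of others. The lags contributing to $X_p$ lie in a set $H_p$ of area $\lesssim s^2$.

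Since $t+l\le n/2$, each $p$ has at least $(n/(2l))^2$ translates, and their domains of integration are disjoint. The kernel of $\bar X_p$ is thus $\lesssim(l/n)^2I(v-u\in H_p)$ in modulus. Lemma 2 yields
$$\|X_p^0\|_4\lesssim ls,\qquad\|e_p\|_4\lesssim l^2s/n.\tag{10}$$
Let $V_Q^0$ and $V_C^0$ be $\hat V_Q$ and $\hat V_C$ with $X_p^0$ in place of $X_p-\bar X_p$.

*Step 1: fluctuation of $\hat V_Q$.* By (10) and Hölder's inequality,
$$\|\hat V_Q-V_Q^0\|_2\lesssim(nt/(ls))^2(ls)(l^2s/n)=nt^2l.$$
The variance of $V_Q^0$ involves four factors, with variables $(x_1,x_2),\dots,(x_7,x_8)$. No factor forms a group, and some group meets both $\{1,\dots,4\}$ and $\{5,\dots,8\}$. The integrand is bounded and imposes the links $12,34,56,78$ of length $t$. After splitting into four cases and relabeling within factors, it also imposes the links $13,24,57,68$ of length $3l$. Call these $t$-links and $l$-links. Together they connect the groups, of which there are at most four.

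We claim that some spanning tree uses at most two $t$-links and at most one $l$-link. Under the $t$-links alone, each component contains at least two factors, so there are at most two components.

- If there are two components, join their spanning trees by one $l$-link.
- If there is one component and at most three groups, use $t$-links only.
- If there is one component and four groups, all groups are pairs. The sets $\{1,3\}$ and $\{2,4\}$ cannot both be groups, because they would form a component. So one of the links $13$, $24$ joins distinct groups. Extend it to a spanning tree by two $t$-links.

Since $t,l\ge1$, Lemma 1 gives $\operatorname{var}V_Q^0\lesssim n^2t^4l^2$.

*Step 2: bias of $V_Q^0$.* We have
$$\operatorname{var}Q(f)-EV_Q^0=\int f_{12}f_{34}J\,d\kappa_4+R,\qquad R=2\int f_{12}f_{34}J\,\kappa_2(dx_1,dx_3)\kappa_2(dx_2,dx_4).$$
On the support, $\max(\|x_1-x_3\|,\|x_2-x_4\|)\ge l$. By (F2), the first term is $O(n^2l^{-\alpha})$. Using (F2) in the proof of Lemma 1 gives $|R|\lesssim n^2t^2l^{-\alpha}$.

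*Step 3: the correction when $l\ge4t$.* The lags $h=x_3-x_1$ and $h'=x_4-x_2$ in $R$ satisfy $\|h-h'\|\le2t$. Both therefore have length at least $l/2$, and the diagonal of $\kappa_2$ does not contribute. Hence $R=\iint w(h,h')\gamma(h)\gamma(h')\,dh\,dh'$, with $|w|\lesssim n^2t^2$. Replacing $w$ by $w_0$ changes this by $O(n^{2-\alpha}t^2)$.

The kernel of $\hat R$ is bounded in modulus by a constant times
$$t^2n^{-2}I(\|x_2-x_1-x_4+x_3\|\le2t).$$
On its support all four points lie in $W$, and $\{x_1,x_2\}$ is at distance at least $n/8$ from $\{x_3,x_4\}$. In $E\hat R$, the pairing $\{1,2\},\{3,4\}$ gives exactly $\iint w_0\gamma\gamma$. The other two pairings give $O(n^{2-\alpha}t^2)$ by (F2), and $\kappa_4$ gives $O(t^2)$. As $\alpha\ge1$, we get $|E\hat R-R|\lesssim nt^2$.

In $\operatorname{var}\hat R$, a partition with at most three groups has total mass $\lesssim n^6$. A partition with four groups contains a pair with one variable from each copy of $\hat R$. Given the other six variables, the indicator confines one member of this pair to a disk of radius $2t$. The relevant mass is then $\lesssim n^6t^2$. So $\operatorname{var}\hat R\lesssim n^2t^6$, and $\|\hat R-R\|_2\lesssim nt^2l$.

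*Step 4: the cross term.* We have
$$E(Z_Ae_p)^2\le3\operatorname{var}(Z_A)\operatorname{var}(e_p)+|\operatorname{cum}(Z_A,Z_A,e_p,e_p)|.$$
Use $2|a(x)a(y)|\le a(x)^2+a(y)^2$ and Lemma 1 with $\phi=a^2I_A$. There are at most three groups, so the cumulant is $O\{(l/n)^4s^4\|aI_A\|_W^2\}$. With (10), this gives $\|Z_Ae_p\|_2\lesssim\|aI_A\|_Wl^2s/n$. Since $\sum_A\|aI_A\|_W\le(n/l)\|a\|_W$,
$$\|\hat V_C-V_C^0\|_2\lesssim\|a\|_Wlt.$$

The variance of $V_C^0$ involves the variables $x_1,(x_2,x_3)$ and $x_4,(x_5,x_6)$. Each triple has diameter at most $5l$, and some group meets both triples. With at most two groups, a spanning tree needs at most one link of length $5l$. With three groups, $x_2$ and $x_3$ lie in different groups, so we can use the $t$-link $23$ and one link of length $5l$. Hence $\operatorname{var}V_C^0\lesssim\|a\|_W^2t^2l^2$.

The triples omitted from $EV_C^0$ have diameter at least $l$. By (F2), the bias has modulus $\lesssim l^{-\alpha}\int|a|\le l^{-\alpha}(n^2+\|a\|_W^2)$.

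*Step 5: the linear term.* We have $EQ(b)=\iint_{\|u-v\|\le l}a(u)a(v)\gamma(u-v)\,du\,dv$. The bias of $\hat V_L$ is therefore $O(\|a\|_W^2l^{-\alpha})$. Since $|b|\lesssim\|a\|_W^2/n^2$, Lemma 2 bounds its standard deviation by $O(\|a\|_W^2l/n)$.

Finally, $nt^2l+\|a\|_Wtl+\|a\|_W^2l/n\lesssim Dl/n$. Adding the bounds proves (6). ∎

### S.3 Proof of Theorem 2

**Lemma 3.** *There are absolute constants $c_*,C_*>0$ with the following property. For every $\nu\ge1$ there are functions $\phi_1,\dots,\phi_4$, bounded by $C_*$ and centered under Poisson$(\nu)$, such that for $|\tau|\le c_*$ the function $1+\sum_j\tau^j\phi_j$ is a probability density relative to Poisson$(\nu)$. The first eight factorial cumulants of this law are $\nu,\nu\tau,0,\dots,0$.*

*Proof.* Let $\mathbf c=(\mathsf c_0,\dots,\mathsf c_8)^T$ be the orthonormal Charlier polynomials, defined by
$$\sum_k\mathsf c_k(m)(\nu^k/k!)^{1/2}z^k=(1+z)^me^{-\nu z}.$$
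With $y=(m-\nu)/\sqrt\nu$, they satisfy $\sqrt{k+1}\,\mathsf c_{k+1}=(y-k/\sqrt\nu)\mathsf c_k-\sqrt k\,\mathsf c_{k-1}$. Each Poisson moment of $y$ is bounded uniformly in $\nu\ge1$, and hence so is $E\|\mathbf c\|^4$. For a large absolute constant $T$, the matrix $\Gamma=E\{\mathbf c\mathbf c^TI(\|\mathbf c\|\le T)\}$ therefore has eigenvalues at least $1/2$. Put
$$\phi_j=d_j(\Gamma^{-1}\mathbf c)_{2j}I(\|\mathbf c\|\le T),\qquad d_j=\frac{\sqrt{(2j)!}}{2^jj!}.$$
These functions are uniformly bounded, and $E\phi_j\mathsf c_k=d_jI(k=2j)$ for $0\le k\le8$. For small $|\tau|$ the proposed density is thus positive with integral one. Under it, $E(1+z)^me^{-\nu z}$ agrees with $\exp(\nu\tau z^2/2)$ through degree eight. ∎

**Lemma 4.** *For small enough $\varepsilon$ and large enough $n$, Example 1 with $r\le n^{1/(\alpha+1)}$ and Example 2 belong to $\mathcal P$. In both examples, $\gamma_2,\dots,\gamma_8$ are nonnegative and translation invariant.*

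*Proof.* In Example 1, $\gamma_k$ is the $k$th cumulant of $\theta$ for $k\ge2$. So $\gamma(h)=\eta^2(\psi*\psi)(h/r)$ and $\gamma_3=\dots=\gamma_8=0$. Moreover,
$$\int(1+\|h\|)^\alpha\gamma\lesssim\eta^2r^{2+\alpha}=\varepsilon r^{\alpha+1}/n\le\varepsilon.$$

In Example 2, put $\tau_i=\theta(ti)$. Then $|\tau_i|\le3\sqrt\varepsilon\le c_*$, and $\sigma_{ij}=\operatorname{cov}(\tau_i,\tau_j)=\eta^2(\psi*\psi)\{(i-j)t/r\}$. The $\tau_i$ have Gaussian joint moments up to order four. Hence, through total degree eight,
$$E\prod_i(1+z_i)^{N_i}=E\exp\sum_i\Big(\nu z_i+\frac{\nu\tau_iz_i^2}2\Big)=\exp\Big(\nu\sum_iz_i+\frac{\nu^2}8\sum_{i,j}\sigma_{ij}z_i^2z_j^2\Big).$$
Let $\psi_i(u)=\psi(u/t-i)$. The expansion of $E\prod_{u\in N}\{1+v(u)\}$ is obtained by substituting $z_i=\nu^{-1}\int v\lambda\psi_i$. Since $\sum_i\psi_i=1$, the intensity is $\lambda$. Also $\gamma_k=0$ for $k=2,3,5,6,7,8$, and $\gamma_4$ is the sum over the three pairings of
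$$\Psi(u_1,\dots,u_4)=\nu^{-2}\sum_{i,j}\sigma_{ij}\psi_i(u_1)\psi_i(u_2)\psi_j(u_3)\psi_j(u_4).$$
Summing over $i$ with $j-i$ fixed and using (7) shows translation invariance. Because $\psi$ decays rapidly and $r\ge t$, for each fixed $m$,
$$\Psi\lesssim\frac{\eta^2}{t^4}\Big\{\Big(1+\frac{\|u_1-u_2\|}t\Big)\Big(1+\frac{\|u_3-u_4\|}t\Big)\Big(1+\frac{\|u_1-u_3\|}r\Big)\Big\}^{-m}.$$
Taking $m=\alpha+3$ gives $\int(1+\operatorname{diam})^\alpha\gamma_4\,du_2du_3du_4\lesssim\eta^2r^{2+\alpha}=\varepsilon$. ∎

Keeping only the $i,j$ nearest to $u_1/t$ and $u_3/t$ also shows that
$$\gamma_4\gtrsim\eta^2t^{-4}\quad\text{if }\|u_1-u_2\|\le t,\ \|u_3-u_4\|\le t,\ \|u_1-u_3\|\le r.\tag{11}$$

**Lemma 5.** *For small $\varepsilon$, compare the law of $N\cap W$ with the Poisson law of intensity $\lambda$. In Example 1, for every $1\le r\le n$, the $\chi^2$ divergence is $\lesssim\varepsilon^2$. In Example 2, the total variation distance is $\lesssim\varepsilon+1/n$.*

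*Proof.* Primes denote independent copies. Hoeffding's lemma gives
$$E\exp\Big(\sum_j\zeta_j\omega_j\Big)\le\exp\Big(\frac92\sum_j\omega_j^2\Big).$$

In Example 1, $1+\chi^2=E\exp\int_W\lambda\theta\theta'$. Given $\theta'$, the exponent is $\sum_j\zeta_j\omega_j$, with $\max_j|\omega_j|\lesssim\eta^2r^2$ and $\sum_j|\omega_j|\lesssim\eta^2n^2$. Thus $\sum_j\omega_j^2\lesssim\eta^4r^2n^2=\varepsilon^2$.

In Example 2, setting $\theta=0$ produces the Poisson process. Let $\mathcal I=\{i:ti\in[-n,2n]^2\}$, so that $\#\mathcal I\lesssim n^2/t^2$. Under either law, the other indices send an expected $O(1/n)$ points into $W$, because $n/t\ge n^{3/4}$ and $\psi$ decays rapidly. Scattering and thinning are the same under both laws. It therefore suffices to compare the counts $(N_i)_{i\in\mathcal I}$.

Put $b_{jk}=E\phi_j\phi_k$. For these counts,
$$1+\chi^2=E\prod_{i\in\mathcal I}\Big(1+\sum_{j,k}b_{jk}\tau_i^j\tau_i'^k\Big)\le E\exp\sum_{i\in\mathcal I}\{\tau_iy_i'+\tau_i'y_i+O(\eta^4)\},$$
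where $y_i'=\sum_kb_{1k}\tau_i'^k$ and $y_i=\sum_{j\ge2}b_{j1}\tau_i^j$ are both $O(\eta)$. The remainders total $O(\eta^4n^2/t^2)=O(\varepsilon^2t^2/r^2)=O(\varepsilon^2)$.

Separate the two remaining sums by the Cauchy–Schwarz inequality. Given $\tau'$, we have $\sum_i\tau_iy_i'=\sum_j\zeta_j\omega_j$, with $\max_j|\omega_j|\lesssim\eta^2r^2/t^2$ and $\sum_j|\omega_j|\lesssim\eta^2n^2/t^2$. So $\sum_j\omega_j^2\lesssim\varepsilon^2$. The other sum is handled by conditioning on $\tau$. Hence $\chi^2\lesssim\varepsilon^2$. ∎

*Upper bounds.* Part (a) follows from Theorem 1. The rate in (b) equals $(l_*/n)^2$, where
$$l_*=\min\big[n^{1/(\alpha+1)},\ \max\{t,(n/t^2)^{1/(\alpha+1)}\}\big].$$
For large $n$, choose an admissible $l\in[4l_*,8l_*]$. If $t\le n^{1/(\alpha+1)}$, then $l\ge4t$ and $t^{-2}l^{-\alpha}\le l/n$. Otherwise $l^{-\alpha}\le l/n$. In both cases (6) is $\lesssim Dl_*/n$.

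*Lower bounds.* Fix $\varepsilon$ so that, for large $n$, Lemma 4 applies and the total variation distances are at most $1/2$. Let $\Delta$ be the value of $V$ under an example minus its Poisson value. Le Cam's two-point inequality (Tsybakov 2009, chap. 2) gives $\mathcal R\ge\Delta^2/(16D^2)$.

Here $a$, $f$ and all the $\gamma_k$ are nonnegative. So (9) gives
$$\Delta\ge\int_{W^2}a(x_1)a(x_2)\gamma(x_1-x_2)+4\int_{W^3}\frac{f_{12}f_{13}\gamma(x_2-x_3)}{\lambda(x_1)}+\int_{W^4}f_{12}f_{34}\gamma_4.$$

For (a), $a\asymp t^2$ and $D\asymp n^2t^4$. In Example 1 with $r=n^{1/(\alpha+1)}$, the first term is $\gtrsim n^2t^4\eta^2r^2\asymp Dr/n$.

For (b), $D=n^2t^2$. In Example 1 with $r=\min\{t,n^{1/(\alpha+1)}\}$, restrict the second term to $\|x_1-x_2\|\le t/2$ and $\|x_2-x_3\|\le r/2$. It is then $\gtrsim n^2t^2\eta^2r^2\asymp Dr/n$, which proves the last two regimes.

In the first regime use Example 2. By (11), the third term is $\gtrsim n^2\eta^2r^2\asymp Dr/n$, with $r=l_*$. ∎

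### S.4 Proof of Theorem 3

Campbell's formula gives
$$E\hat V_G=2V_1(W)+4V_2(W)+V_3(B)-l^2\operatorname{var}\hat\mu(B).\tag{12}$$
Both processes have $V(W)\lesssim t^4$. It suffices to show that the root mean squared error is $\gtrsim t^4\sqrt{t/n}$ under one of them. Let $c_0\le1/2$ be a small constant, chosen in Case 3.

*Case 1: $l\le\sqrt{tn}$.* Here $l\le n/2$, and we work under $P_1$. Let $d_1,d_2$ be the coordinate ranges of $\{x_1,\dots,x_4\}$. By translation invariance, with $x_1=0$,
$$V_3(B)=\int f_{12}f_{34}\{g_4-g(x_1-x_2)g(x_3-x_4)\}\prod_{i=1}^2(1-d_i/l)_+\,dx_2dx_3dx_4.$$
The same formula holds for $W$ with $n$ in place of $l$. The expression in braces is at least $\gamma(x_3)\ge0$, and the product increases with $l$.

Restrict to $\|x_3\|\le1/4$ and to $x_2$ with first coordinate at least $t/2$. On the support, $d_1\ge t/2$ and $d_i\le9n/16$. The difference of the two products is then at least
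$$(1-d_2/n)\min(1-d_1/n,\ d_1/l-d_1/n)\gtrsim\min(1,t/l).$$
By (12), $V(W)-E_1\hat V_G\gtrsim t^4\min(1,t/l)\ge t^4\sqrt{t/n}$.

*Case 2: $l>\sqrt{tn}$ and $l\ge c_0n$.* Now $l\ge2t$. Write $\hat\mu(B)=\iint\varphi\,dM\,dM$. The kernel $\varphi$ is symmetric, with
$$0\le\varphi(u,v)\le\frac{f(u-v)}{(n-l)^2},\qquad\iint\varphi=l^{-2}\int_BF_B\gtrsim t^2.$$
Under $P_0$, $V_3=0$ and
$$\operatorname{var}\hat\mu(B)\ge4\int_W\frac1{\lambda(u)}\Big(\int\varphi(u,v)\,dv\Big)^2du\gtrsim t^4/n^2.$$
By (12), the absolute bias is $\gtrsim t^4l^2/n^2\ge c_0^2t^4$.

*Case 3: $\sqrt{tn}<l<c_0n$.* Use Example 1 with $r=l$ and a fixed small $\varepsilon$ as an auxiliary law. It need not belong to $\mathcal P$. Let $\Delta$ denote the change in a quantity from $P_0$ to this law.

The changes in $V_1(W)$ and $V_2(W)$ are nonnegative, and
$$\Delta V_3(B)\ge l^{-2}\int_{B^2}F_B(u)F_B(v)\gamma(u-v)\,du\,dv\gtrsim t^4\eta^2l^2.$$
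Since $\gamma_3=\gamma_4=0$, $\sup\gamma\lesssim\eta^2\le1$ and $\int\gamma=\eta^2l^2$, we also have $\Delta V(W)\lesssim t^4\eta^2l^2$.

The change in the variance of $\iint\varphi\,dM\,dM$ is monotone in $\varphi\ge0$, because the cumulant densities are nonnegative. Therefore
$$l^2\Delta\operatorname{var}\hat\mu(B)\le\frac{l^2n^2}{(n-l)^4}\Delta V(W)\lesssim c_0^2t^4\eta^2l^2.$$
For small $c_0$, (12) gives $\Delta E\hat V_G\gtrsim t^4\eta^2l^2=\varepsilon t^4l/n$.

The Cauchy–Schwarz inequality gives $(\Delta E\hat V_G)^2\le\chi^2\operatorname{var}_0\hat V_G$. By Lemma 5, $\operatorname{var}_0\hat V_G\gtrsim t^8l^2/n^2\ge t^9/n$. ∎

### S.5 Proof of Theorem 4

By Theorem 1, it suffices to show that $\hat V^*-\hat V=O_p(Dl/n+t^2\sqrt D)$.

Say that an array $(Y_i)$ has *size* $(r_i)$ if $|Y_i|\le\Xi\tilde Y_i$, with a single $\Xi=O_p(1)$ and $\|\tilde Y_i\|_2\le r_i$. If two arrays have sizes $(r_i)$ and $(r_i')$, the sum of their products is $O_p(\sum_ir_ir_i')$ by the Cauchy–Schwarz and Markov inequalities.

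The fitted intensity replaces $Z$ by $Z+\delta M$, where $\delta=\lambda/\lambda(\cdot;\hat\beta)-1$. Writing $M=Z+du$ and using Lemma 2 gives $U_3-EU_3=O_p(t^2/n)$. By Taylor expansion, both $\delta$ and $(\hat a-a)/t^2$ have the form
$$n^{-1}\sum_j\xi_jz_j(u)+O_p(n^{-2}),\tag{13}$$
uniformly in $u$. The number of terms is fixed, $\xi_j=O_p(1)$, and the $z_j$ are nonrandom with $|z_j|\le1$.

Let $\varphi$ be symmetric and as in Lemma 2. Writing $M=Z+du$ again, we obtain
$$\Big\|\iint z_j(u)\varphi(u,v)M(du)Z(dv)\Big\|_2\lesssim r_1^2+r_1r_2^2,\qquad\Big\|\iint|\varphi|\,d|Z|\,d|Z|\Big\|_2\lesssim r_1^2r_2^2,$$
where the second bound uses $|Z|\le Z+2\,du$. It follows that
$$\text{the change in }Z^2(\varphi)\text{ has size }r_1^2r_2/n.\tag{14}$$

*The term $\hat V_Q$.* By (14), the changes in $X_p$, and hence in $\bar X_p$, have size $l^2s/n$. By (10), $\hat V_Q$ changes by $O_p(nt^2l)$.

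*The term $\hat V_C$.* The change in $Z_A$ is
$$M(\delta aI_A)+Z\{(\hat a-a)I_A\}+M\{\delta(\hat a-a)I_A\}.$$
By (13), it has size $(\|aI_A\|_W+t^2)l/n$. Also $Z_A$ has size $\|aI_A\|_W$ and $X_p-\bar X_p$ has size $ls$. Summing over cells, $\hat V_C$ changes by $O_p(\|a\|_Wls+nt^2s)=O_p(Dl/n)$.

*The term $\hat V_L$.* This is a quadratic form in $a$. Let $\mathcal B$ be the associated symmetric bilinear form, and let $\mathcal B^*$ be its version with the fitted intensity. The lag kernel of $\mathcal B(a_1,a_2)$ is $\lesssim n^{-2}\|a_1\|_W\|a_2\|_WI(\|h\|\le l)$ in modulus.

For nonrandom arguments of unit norm, Lemma 2 and (14) give $\mathcal B=O_p(1)$ and $\mathcal B^*-\mathcal B=O_p(l/n)$. Uniformly over all arguments of unit norm, the bound with $|Z|$ gives $\mathcal B^*=O_p(l^2)$.

Now expand $\hat a-a$ by (13). Its leading terms are $O_p(1)$ multiples of nonrandom functions of norm at most $t^2$, and its remainder has norm $O_p(t^2/n)$. Since $t^2\le\sqrt D$ and $l^2\lesssim n$,
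$$\mathcal B^*(\hat a,\hat a)-\mathcal B(a,a)=O_p(Dl/n+t^2\sqrt D).$$

*The term $\hat R$, present only when $l\ge4t$.* Let $\varphi$ be its kernel. By (13), the change is bounded by a fixed number of terms of two kinds, each multiplied by $O_p(1)$.

In a term of the first kind, $j\ge1$ of the four copies of $Z$ are replaced by $n^{-1}z\,Z$ or $n^{-1}z\,du$, with $z$ nonrandom and bounded. Suppose that $m\le j$ copies become Lebesgue integrals. In the second moment, count each Lebesgue variable as a group. There are then at most $4+m$ groups, each of mass $\lesssim n^2$. Since $|\varphi|\lesssim t^2/n^2$, a partition with at most $3+m$ groups contributes $\lesssim n^2t^4$. The same bound holds for all partitions if $m<j$.

If $m=j$, integrate out one Lebesgue variable in each copy first. The indicator in Step 3 confines it to area $\lesssim t^2$ instead of $n^2$. The second moment is then $\lesssim t^4n^{-4}\cdot n^{-2j}\cdot n^{4+2m}t^4=t^8$. So terms of the first kind are $O_p(nt^2+t^4)=O_p(nt^2l)$.

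A term of the second kind contains at least one remainder from (13), say in $x_1$. It is bounded by
$$n^{-2}\int M(dx_1)\Big|\int\varphi\,d\mu_2\,d\mu_3\,d\mu_4\Big|,$$
where each $\mu_i$ is $Z$, $n^{-1}zZ$, $n^{-1}z\,du$, or another remainder. Move every further remainder outside the modulus as $n^{-2}M$. If there are $k$ remainders in all, the outer measure $(n^{-2}M)^{\otimes k}$ has mass $O_p(1)$. By the Cauchy–Schwarz inequality, it suffices to bound the mean of the outer integral of the squared inner integral.

Write $M=Z+du$ and apply the moment formula, which involves at most $8-k$ variables. Each outer variable carries the weight $n^{-2}$, and each inner Lebesgue variable carries $n^{-1}$. A group containing an outer variable thus contributes $O(1)$. The other groups contribute $O(n)$ per inner variable. The mean is therefore $\lesssim t^4n^{-4}n^{2(4-k)}\le n^2t^4$, and terms of the second kind are $O_p(nt^2)$.

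Hence $\hat R$ changes by $O_p(Dl/n)$, which completes the proof. ∎
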